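\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\title{Variational Autoencoders Disentangle by Variance\\ (No Orthogonality Required)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational autoencoders (VAEs) are believed to disentangle because they perform a nonlinear form of PCA and the true factors differ in how much variance they cause. This explanation has been proved for linear models. The nonlinear theory assumes instead that the true generator has an orthogonal Jacobian. We prove the variance explanation for nonlinear generators without that assumption. Let independent factors act on the data through a smooth embedding, on scales that drop by a small factor $\eps$ from one to the next. Then every $\beta$-VAE with a sufficiently smooth decoder, whose exact loss is within $\eps$ nats of the optimum, encodes each factor in its own latent coordinate. The mean squared error is at most $\eps^{1-\eta}$ for any prescribed $\eta>0$, and the exponent $1$ cannot be exceeded. We also prove that the surplus latents shut down and that the active ones follow the local principal directions. The latent dimension may exceed the number of factors, and the decoder need not be injective.
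\end{abstract}

\section{Introduction}

The variational autoencoder \cite{kingma} and its reweighted form, the $\beta$-VAE \cite{higgins}, often assign single generating factors of a dataset to single latent coordinates. They do so without supervision. The likelihood cannot account for this, because infinitely many entangled representations fit the data equally well \cite{hyvarinen,locatello}.

Rol\'{\i}nek, Zietlow and Martius \cite{rolinek} traced the effect to the diagonal posterior. Their explanation has two halves. The first says that a diagonal posterior rewards decoders whose Jacobians have orthogonal columns. They proved this for a linearized loss, assuming that each latent is either very precise or unused (the \emph{polarized regime}). The second says that the VAE therefore acts like PCA and tells factors apart by the variance they cause.

It is the second half that predicts disentanglement. Experiments support it \cite{burgess,zietlow}, but the proofs concern linear models \cite{lucas,zietlow}. The nonlinear theory has taken another route and assumes that the \emph{true generator} has orthogonal Jacobian columns \cite{gresele,reizinger}. For $d$ factors this is a system of $d(d-1)/2$ differential equations, which a generator need not satisfy even approximately.

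In this paper we prove the second half for nonlinear models. If the factors act on well-separated scales, every near-optimal VAE with a smooth decoder recovers all of them. The result has three particular features. (a) It concerns the exact loss, optimized jointly over encoder and decoder. (b) The hypotheses on the generator are inequalities; they involve no orthogonality, sparsity or genericity. (c) Polarization and orthogonality of the learned model are conclusions.

The result is asymptotic in the ratio of the scales, and it describes near-optimal models rather than the dynamics of training.

\section{Background}

We first fix the loss, the notion of recovery, and the meaning of ``different variances'' for a nonlinear generator.

\subsection{Variational Autoencoders}

The data $x$ lie in $\R^n$. The latent space is $\R^m$ with prior $\gamma=\mathcal N(0,I)$. A \emph{model} consists of a decoder $g\colon\R^m\to\R^n$ and an encoder $q(\cdot\mid x)=\mathcal N(\mu(x),\diag\tau(x)^2)$ with measurable $\mu$ and $\tau>0$. The $\beta$-VAE minimizes the squared reconstruction error plus $\beta$ times the KL term. We divide by $\beta$ and put $\sigma=\sqrt{\beta/2}$. The loss, in nats, is then $\Loss=\E\,\Loss(x)$ with
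\begin{equation}\label{eq:loss}
\Loss(x)=\frac{1}{2\sigma^2}\,\E_{z\sim q(\cdot\mid x)}|x-g(z)|^2+\sum_{j=1}^m\Big(\tfrac12\mu_j(x)^2+\zeta(\tau_j(x))\Big).
\end{equation}
Here $\zeta(t)=\frac12(t^2-1)-\log t\ge\frac12(t-1)^2$.

\subsection{Disentanglement}

The data come from $d\le m$ independent factors $s=(s_1,\dots,s_d)$, uniform on $[0,1]^d$. Corollary~\ref{cor:dependent} treats other laws. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The only increasing function of $s_j$ with a standard normal law is $\Phi^{-1}(s_j)$. We therefore call a model disentangled if $\Phi(\mu_j(x))\approx s_j$ for all $j\le d$, after one signed permutation of the latent coordinates.

\subsection{PCA and Separated Scales}

If $x=\sum_j\ell_js_ja_j$ with linearly independent unit vectors $a_j$, PCA generally mixes the factors, because the $a_j$ are not orthogonal. The mixing becomes small when $\ell_1\gg\dots\gg\ell_d$. The next definition is the nonlinear version of this situation.

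\begin{definition}[Separated scales]\label{def:sep}
Fix $A,B\ge1$ and an integer $k$, and let $U=[-1/A,\,1+1/A]^d$. The data are \emph{$\eps$-separated} if there are a generator $f\in C^{k+1}(U,\R^n)$ and scales $1=\ell_1>\dots>\ell_d\ge\eps^B$ such that, with $L=\diag(\ell_1,\dots,\ell_d)$,
\begin{enumerate}\setlength\itemsep{0em}
\item[(S1)] $\|D^{k+1}f\|\le A$, and $A^{-1}|L(u-u')|\le|f(u)-f(u')|\le A|L(u-u')|$ for all $u,u'\in U$;
\item[(S2)] $\ell_{j+1}\le\eps\ell_j$ for $j<d$, and $\sigma\le\eps\ell_d$;
\item[(S3)] $|x-f(s)|\le\eps\sigma$ almost surely.
\end{enumerate}
\end{definition}

Condition (S1) says that factor $j$ moves the data by about $\ell_j$ and that factors do not cancel each other. The residual $x-f(s)$ may be random and may depend on $s$.

\begin{example}
Let $\Psi$ be any smooth bi-Lipschitz map. Then $f(s)=\Psi(\ell_1s_1,\dots,\ell_ds_d)$ satisfies (S1), with $A$ independent of the scales. This is an arbitrary smooth mixture of sources whose standard deviations are proportional to $\ell_j$. More generally, $s_j$ may be replaced by any smooth embedded curve in $s_j$ that depends smoothly on $s_1,\dots,s_{j-1}$. Each factor then acts nonlinearly on its own scale.
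\end{example}

\subsection{Related work}

Burgess et al.\ \cite{burgess} suggested that $\beta$-VAEs separate factors by their contributions to the reconstruction loss. Building on \cite{rolinek}, Zietlow et al.\ \cite{zietlow} showed that small changes to the variance structure of standard datasets destroy disentanglement. Their theorem, like that of Lucas et al.\ \cite{lucas}, is about linear VAEs. Galperin and K\"othe \cite{galperin} build a nonlinear PCA from flows and prove that it reduces to PCA for linear decoders.

The closest nonlinear result is due to Reizinger et al.\ \cite{reizinger}. For a fixed invertible decoder and $\sigma\to0$, they show that the ELBO tends to the log-likelihood minus the non-orthogonality penalty of \cite{gresele}. This does not identify the optimal decoder. Identifiability is known, under suitable conditions on the sources, for local isometries \cite{horan} and conformal maps \cite{buchholz}, and approximately for near-isometries \cite{robust}. Allen \cite{allen} and Simon et al.\ \cite{simon} state identifiability results for orthogonal Jacobians under further conditions. Another line of work assumes sparse Jacobians \cite{zheng}. We know of no earlier recovery guarantee for the standard $\beta$-VAE on nonlinear generators that are far from orthogonal.

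Some of our ingredients are classical. The reference value of the loss is the Shannon lower bound of rate--distortion theory \cite{linder}; Dai and Wipf \cite{dai} studied VAEs in the corresponding small-noise limit. The role of Hadamard's inequality was found in \cite{rolinek}. Lemma~\ref{lem:remez} is a Remez-type inequality \cite{brudnyi}. In optimal transport, widely separated weights are known to select the triangular Knothe--Rosenblatt map \cite{carlier}. Corollary~\ref{cor:dependent} is an analogue for the VAE loss, in which no coordinate system is given in advance.

\section{Results}

\subsection{The problem with arbitrary decoders}

A decoder that varies abruptly can reverse one factor on half of the data at almost no cost (Proposition~\ref{prop:limits}). Some smoothness is therefore necessary. We constrain only one high derivative.

\begin{definition}
A model is \emph{admissible} if $g\in C^k(\R^m,\R^n)$ and $\|D^kg\|\le\eps^{-B}$ everywhere. We write $\Loss^*$ for the infimum of $\Loss$ over admissible models.
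\end{definition}

This class contains every polynomial of degree less than $k$. For small $\eps$ it contains any fixed $\tanh$ network. It is invariant under rotations of the latent space, so it favors no axes. The encoder is unrestricted.

\subsection{The optimal loss}

Let $J_f=\det(Df^\top Df)^{1/2}$ and
\[
\Loss_0=\E\log J_f(s)-\tfrac d2\log(2\pi\sigma^2).
\]
The first term is the entropy of $f(s)$ on the data manifold.

All results of this section share the same quantifiers. \emph{Given $d\le m$, $B\ge1$ and $\eta\in(0,1)$, there is $k_0=O_{d,m}(B/\eta)$ such that for all $k\ge k_0$, $A$ and $n$ there is $\eps_0>0$ for which the statement holds for all $\eps<\eps_0$ and all $\eps$-separated data.}

\begin{prop}[Optimal loss]\label{prop:value}
$|\Loss^*-\Loss_0|\le\eps^{1-\eta}$.
\end{prop}

Thus the diagonal posterior costs almost nothing, although $f$ is not orthogonal. The main result says that there is essentially one way to achieve this.

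\subsection{The main result}

\begin{center}
\textbf{Differences in variance alone force a nonlinear VAE to recover the true factors.}
\end{center}

\begin{theorem}[Main result]\label{thm:main}
Let an admissible model satisfy $\Loss\le\Loss^*+\eps$. After a signed permutation of the latent coordinates, the following holds.
\begin{enumerate}
\item[(a)] \emph{Disentanglement.} For every $j\le d$,
\[
\E\big(\Phi(\mu_j(x))-s_j\big)^2\le\eps^{1-\eta}.
\]
\end{enumerate}
Write $c_j=\partial_jg(\mu(x))$. With probability at least $1-\eps^{1/20}$ over $(s,x)$, we also have:
\begin{enumerate}
\item[(b)] \emph{Polarized regime.} For all $j\le d<p\le m$,
\[
\tau_j\le\sqrt\eps,\qquad \Big|\frac{\tau_j|c_j|}{\sigma}-1\Big|\le\eps^{1/20},\qquad |\mu_p|+|\tau_p-1|\le\eps^{1/20},\qquad |c_p|\le\sqrt\eps\,|c_j|.
\]
\item[(c)] \emph{PCA directions.} For $j\le d$, the vector $c_j/|c_j|$ is, up to sign, within $\eps^{1/20}$ of the $j$-th left singular vector of $Df(s)$.
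\end{enumerate}
\end{theorem}

Three comments clarify the scope.
\begin{itemize}\setlength\itemsep{0em}
\item The statement is global. One permutation and one choice of signs serve the whole dataset.
\item The value of $\beta$ decides how many factors are learned. Further factors that together move the data by at most $\eps\sigma$ fit into (S3), and by (b) they receive no active latent. If $x=f(s)$, then $\beta$ may be arbitrarily small.
\item Finite datasets are included. Cut the cube into equal cells with sides at most $\eps\sigma/(A\sqrt d\,\ell_j)$, and let $x$ be the image under $f$ of the center of the cell containing $s$. Then $\Loss$ is the training loss on a grid of factor values.
\end{itemize}

The theorem also predicts what is learned from dependent factors, and it covers the common variants of the loss.

\begin{cor}[Dependent factors]\label{cor:dependent}
Let $s$ have any smooth positive density on $[0,1]^d$, on which $\eps_0$ may depend. Then parts (a) and (b) hold with $s_j$ replaced by its conditional distribution function given $s_1,\dots,s_{j-1}$, evaluated at $s_j$.
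\end{cor}

So the VAE computes the Knothe--Rosenblatt map in order of decreasing variance. For independent factors, each active latent is again a monotone function of one factor.

\begin{cor}[Variants of the loss]\label{cor:variants}
Let $Q_z$ be the aggregate posterior and let $\mathcal R$ be any penalty with $0\le\mathcal R\le\KL(Q_z\|\gamma)$. Fix $\lambda\ge0$, on which $\eps_0$ may depend. The conclusions of Theorem~\ref{thm:main} hold for every admissible model that minimizes $\Loss+\lambda\mathcal R$ up to $\eps$.
\end{cor}

The total correlation of $Q_z$ is such a penalty. This covers the population objectives of FactorVAE \cite{kim} and $\beta$-TCVAE \cite{chen}.

\section{Proof outline}

This section gives the intuition. Complete proofs are in the Supplementary Material.

\subsection{Orthogonality is cheap near the true factors}

Take two Gaussian factors and the linear generator
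\[
M=\begin{pmatrix}1&\eps\\0&\eps\end{pmatrix},
\]
whose columns meet at $45^\circ$. Every decoder $MR_\theta$, with $R_\theta$ a rotation, generates the same data. For small $\sigma$, the diagonal posterior costs the logarithm of the product of the column norms divided by $\det M$, as in \cite{rolinek}. At $\theta=0$ this cost is $\frac12\log2$. At $\tan\theta=\eps$ it drops to $O(\eps^4)$. At $\theta=45^\circ$ it is about $\log(1/\eps)$. A tiny change of the representation thus removes the non-orthogonality, while a large change is expensive. For nonlinear $f$ we obtain the tiny change by integrating the Gram--Schmidt coefficients of $Df$.

\subsection{Reading the decoder in factor coordinates}

A near-optimal decoder maps most latent points close to the data manifold. A smooth function that is small on half of a ball is small on the whole ball, and so are its derivatives. We apply this once per scale and obtain $g\approx f\circ h$, where $h$ has moderate derivatives even in the finest factor. The map $h$ nearly sends the prior to the uniform law. So far it could be any entangling map.

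\subsection{Sorting the columns}

Now the diagonal posterior enters. A latent with column $c_j$ needs $\tau_j\lesssim\sigma/|c_j|$, so the KL term bounds the product of the column norms. This product cannot be much larger than the volume that the columns span. The sorted column norms then follow the singular values, which follow $\ell_1\gg\dots\gg\ell_d$. They never cross, so their order is the same everywhere. The $j$-th column is too short to move a coarser factor. Hence $Dh$ is nearly triangular, with a diagonal that does not vanish. An increasing triangular map between product measures acts coordinatewise, and a stable form of this fact finishes the proof.

\section{Limits of the result}

Neither the gaps nor the diagonal posterior can be dropped. If $\ell_1=\ell_2$, we can compose $f$ with a smooth area-preserving twist of the $(s_1,s_2)$-square. This keeps (S1), with a larger $A$, and keeps the law of the data, so no method can recover the factors \cite{hyvarinen}. With full posterior covariances, every latent rotation of a near-optimal model is again near-optimal. The rate and the smoothness requirement are also of the right order.

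\begin{prop}\label{prop:limits}
\begin{enumerate}\setlength\itemsep{0em}
\item[(a)] For all data covered by Theorem~\ref{thm:main}, some admissible model with $\Loss\le\Loss^*+\eps$ has mean squared error at least $c\,\eps$ in part (a). Here $c>0$ is an absolute constant.
\item[(b)] For every $k\ge3$, part (a) fails when $B=6k$, even for a linear generator with $d=m=n=2$. Hence $k_0$ must grow linearly with $B$.
\end{enumerate}
\end{prop}

\section{Discussion}

When the factors act on separated scales, the whole picture proposed in \cite{rolinek} holds for the exact nonlinear loss. The model polarizes, its decoder follows the local principal directions, and its latents are the true factors. Orthogonality is a property that the VAE creates, and the data need not have it.

We have not estimated $\eps_0$, and the proof requires far larger gaps than one would expect to be needed in practice. Groups of factors with comparable scales remain open, as do discrete and periodic factors. So does the question of whether gradient descent reaches the models described here.

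\appendix
\section*{Supplementary Material}
\section{Proofs}

\paragraph{Proof strategy:}
Section~\ref{sec:value} determines the optimal loss and extracts three consequences of near-optimality. Section~\ref{sec:a} derives Theorem~\ref{thm:main}(a) from two propositions, which are proved in Sections~\ref{sec:lift} and~\ref{sec:tri}. The remaining statements follow in Sections~\ref{sec:bc} and~\ref{sec:other}.

\subsection{Technical lemmas}

Constants $C$, and those in $O(\cdot)$, may depend on $d,m,n,k,A,B$. We take $\eps$ small in terms of these parameters. Put
\[
r=\eps^{(2B+2)/k},\qquad \ell_{d+1}=\eps\ell_d\ge\sigma .
\]
\emph{The symbol $\Lambda$ denotes a power $r^{-p}$, where $p>0$ depends only on $d$ and $m$ and may change between occurrences.} Since $\eps$ is small, $\Lambda$ absorbs constants, powers of $\log(1/\eps)$, and $\exp(C\sqrt{\log(1/\eps)})$. Only finitely many exponents occur, and none depends on $k$. We can therefore choose $k_0=O_{d,m}(B/\eta)$ so that every $\Lambda$ is at most $\eps^{-\min(\eta,1/100)}$. In particular, $\Lambda\eps$ is smaller than every $1/\Lambda$. Note also that
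\begin{equation}\label{eq:floor}
\eps^{-B}r^{k-1}=o(\ell_{d+1}).
\end{equation}

A $C^k$ function $\Theta$ is \emph{tame} if $\|D^a\Theta\|\le\Lambda^{a+1}$ for $0\le a\le k$. Sums, products and compositions of tame functions are tame, by the product and chain rules.

If $\Theta$ is tame and $\|(D\Theta)^{-1}\|\le\Lambda$, its local inverses satisfy the same derivative bounds. Indeed, for $t=\Lambda^{-4}$ the map $y\mapsto t^{-1}D\Theta(y_0)^{-1}(\Theta(y_0+ty)-\Theta(y_0))$ has derivative $I$ at $0$ and derivatives of orders $2,\dots,k$ bounded by $1$. So the derivatives of its inverse at $0$ are bounded by $C$. The same then holds for implicit functions.

We also use the standard \emph{covering property}, which follows by lifting line segments. If a $C^1$ map between spaces of equal dimension has derivative with smallest singular value at least $t$ on a ball of radius $\rho$, then its image contains the ball of radius $t\rho$ around the image of the center.

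\begin{lemma}[Remez-type inequality]\label{lem:remez}
Let $\Ball$ be a closed ball of radius $\rho$, or a cube of side $\rho$, in dimension at most $m$. Let $E\subset\Ball$ satisfy $\vol E\ge c\vol\Ball$, and let $\Theta\in C^\kappa(\Ball)$ with $\kappa\le k$. Then, with $C$ depending also on $c$,
\[
\rho^a\sup_\Ball\|D^a\Theta\|\le C\Big(\sup_E|\Theta|+\rho^\kappa\sup_\Ball\|D^\kappa\Theta\|\Big),\qquad 0\le a\le\kappa .
\]
\end{lemma}
\begin{proof}
Scale to $\rho=1$. By Taylor's theorem it suffices to treat a polynomial $P$ of degree less than $\kappa$. Such polynomials with $C^\kappa$ norm $1$ form a compact set, and each has a null zero set. Hence $\vol\{|P|\le t\}\to0$ uniformly as $t\to0$. This bounds $\sup_E|P|$ from below.
\end{proof}

\begin{lemma}[Smallness passes to derivatives]\label{lem:small}
Let $\Theta$ be tame. For every sufficiently small radius $\rho=1/\Lambda$, the following holds. If $t\ge r^{k-1}$ and $|\Theta|\le t$ on at least half of a ball of radius $\rho$ in the domain, then $\Theta/t$ is tame on that ball. If $\Theta$ is instead a first derivative or a Jacobian minor of a tame map, then $|\Theta|+\|D\Theta\|\le\Lambda t$ on that ball.
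\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:remez} with $\kappa=k$, respectively $\kappa=k-1$. If $\|D^\kappa\Theta\|\le\Lambda^{\kappa+1}$ and $\rho\le r/\Lambda$, the remainder term is at most $\Lambda r^{\kappa}\le\Lambda t$.
\end{proof}

Every point of a large closed ball lies in a closed ball of radius $\rho$ contained in it. So Lemma~\ref{lem:small} can be used up to the boundary.

\paragraph{The generator:}
Assume $f(0)=0$. Let $F=Df\,L^{-1}$, with columns $F_j=\partial_jf/\ell_j$ and pseudoinverse $F^+$. By (S1), the singular values of $F$ lie in $[1/A,A]$. Apply Lemma~\ref{lem:remez} to $\partial_jf$ on cubes of side $1$ and of side $1/\omega$, where $\omega=\eps^{-B/k}\le1/r$. This gives
\begin{equation}\label{eq:gen}
\|f\|_{C^{k+1}}\le C,\qquad \|D^aF\|\le C\omega^a\quad(a\le k),\qquad |\partial_i\partial_jf|\le\Lambda\min(\ell_i,\ell_j).
\end{equation}
In particular, $f$ and $F$ are tame. Let $V_j=F_j-\sum_{i<j}\alpha_{ij}F_i$ be the Gram--Schmidt vectors. The coefficient $\alpha_{ij}$ is a smooth function of $F_1,\dots,F_j$, so $\|D^a\alpha_{ij}\|\le C\omega^a$. Moreover $1/A\le|V_j|\le A$ and $J_f=\prod_j\ell_j|V_j|$.

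\subsection{Proof of Proposition~\ref{prop:value}}\label{sec:value}

Put $\mathcal K(s,x,y)=J_f(s)(2\pi\sigma^2)^{-d/2}e^{-|x-y|^2/2\sigma^2}$.

\begin{lemma}[Gaussian integrals]\label{lem:laplace}
There is $Z=1+\Lambda\eps$ such that, for every $y\in\R^n$,
\[
\E\,\mathcal K(s,x,y)\le Z,\qquad \E\big[\mathcal K(s,x,y)\,e^{|x-y|^2/4\sigma^2}\big]\le C .
\]
\end{lemma}
\begin{proof}
Let $s^0$ minimize $|f(\cdot)-y|$ on the cube, and substitute $w=L(s-s^0)/\sigma$. Then $\sigma^{-d}J_f\,ds=\det(F^\top F)^{1/2}dw$. Since $|f(s)-y|\ge\frac12|f(s)-f(s^0)|$, we have $|x-y|/\sigma\ge|w|/2A-1$. This proves the second bound. It also shows that the region $|w|>\log(1/\eps)$ contributes at most $\eps$ to the first.

On the remaining region, \eqref{eq:gen} and (S3) give $F(s)=F(s^0)+O(\Lambda\eps)$ and
\[
(x-y)/\sigma=F(s^0)w+(f(s^0)-y)/\sigma+O(\Lambda\eps).
\]
Projecting onto the range of $F(s^0)$ yields $|x-y|/\sigma\ge|F(s^0)(w-w_0)|-\Lambda\eps$ for a fixed $w_0$. So this region contributes at most
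\[
(1+\Lambda\eps)(2\pi)^{-d/2}\int_{\R^d}e^{-(|v|-\Lambda\eps)_+^2/2}\,dv\le1+\Lambda\eps .\qedhere
\]
\end{proof}

Fix a model with finite loss. Let $Q$ be the joint law of $(s,x,z)$ with $z\sim q(\cdot\mid x)$. Let $P$ be the measure with density $\mathcal K(s,x,g(z))/Z$ relative to the product of the law of $(s,x)$ and $\gamma$. By Lemma~\ref{lem:laplace}, its $z$-marginal satisfies $P_z\le\gamma$. Define the \emph{excess} of a sample as
\begin{equation}\label{eq:excess}
\Ex(s,x)=\E_{z\sim q(\cdot\mid x)}\log\frac{dQ}{dP}=\Loss(x)-\log J_f(s)+\tfrac d2\log(2\pi\sigma^2)+\log Z .
\end{equation}
Since $P$ has mass at most $1$,
\begin{equation}\label{eq:gap}
\Loss-\Loss_0+\log Z=\E\,\Ex=\KL(Q\|P)\ge0 .
\end{equation}
Hence $\Loss^*\ge\Loss_0-\Lambda\eps$. The next lemma gives the matching upper bound and proves the proposition.

\begin{lemma}[A good model]\label{lem:good}
Some admissible model has $\Loss\le\Loss_0+\Lambda\eps$.
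\end{lemma}
\begin{proof}
\emph{Orthogonalization.} Define
\[
\psi_i(u)=u_i-\sum_{i<l\le d}\frac{\ell_l}{\ell_i}\int_0^{u_l}\alpha_{il}(u_1,\dots,u_{l-1},t,0,\dots,0)\,dt .
\]
Then $\|D^a(\psi-\mathrm{id})\|\le C\eps\omega^a$ for $a\le k$. The $l$-th summand does not depend on $u_j$ for $j>l$. Also $\partial_l\alpha_{ij}=O(\Lambda\eps)$ for $l>j$, by \eqref{eq:gen}. Therefore
\[
\ell_i\,\partial_j\psi_i/\ell_j=\delta_{ij}-\alpha_{ij}\mathbf 1_{i<j}+O(\Lambda\eps),
\]
and the left side has gradient at most $\Lambda$. For $G=f\circ\psi$ we obtain $\partial_jG/\ell_j=V_j+O(\Lambda\eps)$. Consequently
\begin{equation}\label{eq:G}
\prod_j|\partial_jG|=(1+O(\Lambda\eps))\,J_f\circ\psi,\qquad |\partial_i\partial_jG|\le\Lambda\min(\ell_i,\ell_j).
\end{equation}

\emph{The model.} Let $\theta=\eps/r$ and $T(t)=(1+2\theta)\Phi(t)-\theta$. Take $g(z)=G(T(z_1),\dots,T(z_d))$. The chain rule gives $\|D^kg\|\le C(1+\eps\omega^k)\le\eps^{-B}$.

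Choose measurably $\hat s(x)\in[0,1]^d$ with $f(\hat s)$ nearest to $x$. Then $|f(\hat s)-x|\le\eps\sigma$ and $|\hat s-s|\le C\eps^2$. By the contraction principle, $\psi(u)=\hat s$ has a solution with $|u-s|\le C\eps$. For $j\le d$ set $\mu_j=T^{-1}(u_j)$ and $\tau_j=\sigma/|\partial_jg(\mu)|$. For $j>d$ use the prior.

With $t_j=\min(s_j,1-s_j)+\theta$ we have $\Phi(-|\mu_j|)\ge t_j/3$, and hence $\varphi(\mu_j)\ge t_j/4$. It follows that
\[
|\mu_j|\le C\sqrt{\log(1/\eps)},\qquad \tau_j\le C\eps/t_j\le Cr,\qquad \E\,\tau_j\le\Lambda\eps .
\]

\emph{The loss.} Write $z_j=\mu_j+\tau_j\xi_j$ with $\xi$ standard normal. Since $|\mu_j|\tau_j\le1$, we have $\varphi\le\varphi(\mu_j)e^{|\xi_j|}$ between $\mu_j$ and $z_j$. Hence $|T(z_j)-u_j|\le C(\sigma/\ell_j)e^{2|\xi_j|}$, and the error of linearizing $T$ at $\mu_j$ is at most $\Lambda\tau_j(\sigma/\ell_j)e^{2|\xi_j|}$. With \eqref{eq:G} and $\bar\tau=\sum_{j\le d}\tau_j$, this gives
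\[
g(z)=x+\sum_{j\le d}\tau_j\xi_j\,\partial_jg(\mu)+O\big(\Lambda\sigma(\eps+\bar\tau)e^{4|\xi|}\big).
\]
So the reconstruction term is at most $d/2+\Lambda(\eps+\bar\tau)$. Next, $1/\tau_j=(1+2\theta)\varphi(\mu_j)|\partial_jG(u)|/\sigma$. The terms $\mu_j^2/2$ therefore cancel, and the KL term equals
\[
\log\prod_j|\partial_jG(u)|-\tfrac d2\log(2\pi\sigma^2)-\tfrac d2+O(\theta+\bar\tau).
\]
Add the two terms, use \eqref{eq:G}, and take expectations.
\end{proof}

From now on we fix an admissible model with
\begin{equation}\label{eq:near}
\Loss\le\Loss_0+\Lambda\eps .
\end{equation}
This is the only way in which near-optimality is used.

\begin{lemma}[Consequences of a small loss]\label{lem:stat}
\begin{enumerate}\setlength\itemsep{0em}
\item[(i)] If $|\Xi(z)|\le1$, then $|\E_Q\Xi-\E_\gamma\Xi|\le\Lambda\eps+(\Lambda\eps\,\E_\gamma\Xi^2)^{1/2}$. If $0\le\Xi\le1$, then $\E_Q\Xi\le2\E_\gamma\Xi+\Lambda\eps$ and $\E_\gamma\Xi\le2\E_Q\Xi+\Lambda\eps$.
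\item[(ii)] With $Q$-probability at least $1-\Lambda\eps$, we have $|g(z)-f(s)|\le\Lambda\sigma$.
\item[(iii)] $Q(|\Ex|>t)\le\Lambda\eps/t^2$ for $0<t\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta=\KL(Q\|P)\le\Lambda\eps$. The inequality $\log t\ge2-2t^{-1/2}$ gives $\int\sqrt{dQ\,dP}\ge1-\delta/2$. By Cauchy--Schwarz and $P_z\le\gamma$, also $\int\sqrt{dQ_z\,d\gamma}\ge1-\delta/2$. So both pairs $(Q,P)$ and $(Q_z,\gamma)$ have densities $p_1,p_2$ with $\int(\sqrt{p_1}-\sqrt{p_2})^2\le\delta$.

Now $p_1-p_2=(\sqrt{p_1}-\sqrt{p_2})^2+2\sqrt{p_2}(\sqrt{p_1}-\sqrt{p_2})$. Cauchy--Schwarz gives (i), and the same inequalities for the pair $(Q,P)$. By Lemma~\ref{lem:laplace}, $P(|x-g(z)|>\sigma\log(1/\eps))\le\eps$, which yields (ii).

Jensen's inequality in \eqref{eq:excess} gives $\E\,e^{-\Ex}\le1$. Hence $\E[\Ex+e^{-\Ex}-1]\le\delta$. The integrand is nonnegative, and it is at least $t^2/3$ when $|\Ex|>t$. This proves (iii).
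\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:a}

\paragraph{Initial considerations:}
Write $\gamma(z)$ for the Gaussian density and $\gamma_I(z)=\prod_{j\in I}\varphi(z_j)$. Let $R$ be the radius of the ball $\{\gamma\ge\eps r^{-N}\}$, where $N=N(d,m)$ is large. Then $\log(1/\eps)\le R^2\le2\log(1/\eps)$. Let $\Omega_t$ be the closed ball of radius $R+t$ about the origin. On $\Omega_2$ we have $\gamma\ge\eps r^{1-N}$, and $\gamma_I$ changes by a factor $1+o(1)$ over distances $O(r)$.

We will use finitely many inequalities of the form
\begin{equation}\label{eq:N}
\Lambda\eps\le\gamma(z)\le\gamma_I(z)\qquad(z\in\Omega_2).
\end{equation}
In each of them the exponent of $\Lambda$ is independent of $N$, and we choose $N$ so that all of them hold. The number $N$ enters later exponents only through the tail bound
\begin{equation}\label{eq:tail}
\gamma(\R^m\setminus\Omega_{-1})\le\eps r^{-N-1}.
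\end{equation}

Consider an event of $Q$-probability at least $1-\Lambda\eps$. Call $(s,x)$ a \emph{witness} for $z$ if $(s,x,z)$ lies in the event. By Lemma~\ref{lem:stat}(i), every $z$ outside a set of $\gamma$-measure $\Lambda\eps$ has a witness. With \eqref{eq:N} we obtain:
\begin{equation}\label{eq:dense}
\text{In each ball of radius $1/\Lambda$ in $\Omega_2$, at least half of the points have a witness.}
\end{equation}

The theorem follows from the next two propositions. Their exponents do not depend on $N$.

\begin{prop}[Lifting]\label{prop:lift}
There is a tame map $h\colon\Omega_1\to U$ such that $(g-f\circ h)/\ell_{d+1}$ is tame.
\end{prop}

By (S1) and Lemma~\ref{lem:stat}(ii), this implies
\begin{equation}\label{eq:sh}
Q\big(z\in\Omega_1\text{ and }|s-h(z)|>\Lambda\eps\big)\le\Lambda\eps .
\end{equation}

\begin{prop}[Triangular form]\label{prop:tri}
After a signed permutation of the latents, the following holds on $\Omega_0$.
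\begin{enumerate}\setlength\itemsep{0em}
\item[(i)] $|\partial_jg|+\|D\partial_jg\|\le\Lambda\ell_{\min(j,d+1)}$ for all $j$.
\item[(ii)] $|\partial_jh_i|+\|D\partial_jh_i\|\le\Lambda\eps$ for all $j>i$.
\item[(iii)] $\partial_ih_i>0$ for all $i\le d$, and $\prod_{i\le d}\partial_ih_i\ge\gamma_{\le d}/\Lambda$.
\end{enumerate}
\end{prop}

\paragraph{Inverting the coarser factors:}
Put $H_l(z_{\le l})=h_l(z_{\le l},0)$ on the ball of radius $R$ in $\R^l$. By \eqref{eq:tail}, \eqref{eq:sh} and (ii), there is an event $\mathcal G$ of probability at least $1-\Lambda\eps$ on which
\[
z\in\Omega_{-1},\qquad |s_l-H_l(z_{\le l})|\le\Lambda\eps\quad\text{for all }l\le d .
\]
Fix $i\le d$. The map $H_{<i}=(H_1,\dots,H_{i-1})$ is triangular with positive diagonal, hence injective. By (ii) and (iii) at the point $(z_{<i},0)$, and by \eqref{eq:N}, its determinant is at least $\gamma_{<i}/\Lambda$. Its entries are at most $\Lambda$, so its smallest singular value is also at least $\gamma_{<i}/\Lambda$.

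Let $\hat z=H_{<i}^{-1}(s_{<i})$ when this is defined, and $\hat z=0$ otherwise. It is a function of $s_{<i}$ alone. On $\mathcal G$, the covering property and \eqref{eq:N} give
\begin{equation}\label{eq:zhat}
|\hat z-z_{<i}|\le\Lambda\eps/\gamma_{<i}(z)\le r .
\end{equation}
For $i=1$ this step is empty and $\gamma_{<1}=1$.

Next we extend $H_i$ to all of $\R^i$. Any two points of the ball satisfy
\[
H_i(y,t)\le H_i(y',t')+\Lambda|y-y'|+\Lambda(t-t')_+ .
\]
For $t\ge t'$ this is the Lipschitz bound. For $t<t'$, use monotonicity and the fact that $(y,t')$ or $(y',t)$ lies in the ball. Let $\bar h(y,t)$ be the infimum of the right side over $(y',t')$, clipped to $[0,1]$. This function is $\Lambda$-Lipschitz and nondecreasing in $t$, and $|s_i-\bar h(z_{\le i})|\le\Lambda\eps$ on $\mathcal G$.

Put $D=\min(1,\Lambda\eps/\gamma_{<i}(\hat z))$ with a large enough $\Lambda$. By \eqref{eq:zhat}, on $\mathcal G$ we have
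\begin{equation}\label{eq:D}
|s_i-\bar h(\hat z,z_i)|\le D,\qquad \sup_t|\bar h(\hat z,t)-\bar h(z_{<i},t)|\le D .
\end{equation}
Also on $\mathcal G$, we have $D\le\min(1,\Lambda\eps/\gamma_{<i}(z))\mathbf 1\{|z_{<i}|\le R\}$. The $\gamma$-integral of this bound is at most $\Lambda\eps(2R)^{i-1}$. Hence $\E D\le\Lambda\eps$ by Lemma~\ref{lem:stat}(i).

\paragraph{Comparing quantiles:}
Fix $t\in\R$ and let $\chi(y)=\bar h(y,t)-\Phi(t)$. Consider
\[
\Xi=\chi(z_{<i})\big(\bar h(z_{<i},t)-\mathbf 1\{z_i\le t\}\big),\qquad
\hat\Xi=\chi(\hat z)\big(\bar h(\hat z,t)-\mathbf 1\{s_i\le\bar h(\hat z,t)\}\big).
\]
The latents are independent under $\gamma$, so $\E_\gamma\Xi=\E_\gamma\chi^2$. The factor $s_i$ is uniform and independent of $\hat z$, so $\E_Q\hat\Xi=0$. By \eqref{eq:D} and monotonicity, on $\mathcal G$ we have
\[
|\Xi-\hat\Xi|\le2D+\mathbf 1\{|s_i-\bar h(\hat z,t)|\le D\}.
\]
The right side has mean at most $4\,\E D$. Thus $|\E_Q\Xi|\le\Lambda\eps$. Since $|\Xi|\le|\chi|\le1$, Lemma~\ref{lem:stat}(i) gives
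\[
\E_\gamma\chi^2\le\Lambda\eps+(\Lambda\eps\,\E_\gamma\chi^2)^{1/2},\qquad\text{and so}\qquad \E_\gamma\chi^2\le\Lambda\eps .
\]
Averaging over $t\sim\mathcal N(0,1)$ yields $\E_\gamma(\bar h(z_{\le i})-\Phi(z_i))^2\le\Lambda\eps$. Passing back to $Q$, we get
\begin{equation}\label{eq:sample}
\E_Q(s_i-\Phi(z_i))^2\le\Lambda\eps .
\end{equation}
Finally, $\Phi(\mu_i)$ is the median of $\Phi(z_i)$ given $(s,x)$. So $|s_i-\Phi(z_i)|\ge|s_i-\Phi(\mu_i)|$ with conditional probability at least $1/2$. Therefore $\E(s_i-\Phi(\mu_i))^2\le\Lambda\eps\le\eps^{1-\eta}$. \qed

\subsection{Proof of Proposition~\ref{prop:lift}}\label{sec:lift}

Call $z$ \emph{good} if $|g(z)-f(s)|\le\Lambda\ell_{d+1}$ for some $s\in[0,1]^d$. By Lemma~\ref{lem:stat}(ii), good points are dense in the sense of \eqref{eq:dense}.

\paragraph{Local lifts:}
Fix a good point $z^0\in\Omega_{3/2}$ with witness $s^0$. For $i=0,\dots,d$ we construct a tame map $h^i$ on a ball of radius $1/\Lambda$ about $z^0$, such that
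\[
h^i(z^0)=s^0,\qquad |h^i-s^0|\le ir,\qquad (g-f\circ h^i)/\ell_{i+1}\text{ is tame.}
\]
For $i=0$ take $h^0\equiv s^0$. We have $|g|\le C$ at good points and $r^k\|D^kg\|\le1$. By Lemma~\ref{lem:remez}, $g$ is tame on the ball of radius $r$.

Given $h^{i-1}$, define for $w\in\R^i$ with $|w|\le r$
\[
Y(z,w)=h^{i-1}(z)+\sum_{j\le i}\frac{\ell_i}{\ell_j}w_je_j,\qquad \Theta(z,w)=\frac{f(Y(z,w))-g(z)}{\ell_i}.
\]
The function $\Theta(\cdot,0)$ is tame by induction, and $\partial_{w_j}\Theta=F_j\circ Y$ is tame. Hence $\Theta$ is tame. The matrix $M=D_w\Theta(z^0,0)$ consists of $i$ columns of $F(s^0)$, so $\|M^+\|\le A$. Moreover
\begin{equation}\label{eq:center}
|\Theta(z^0,0)|\le\Lambda\ell_{i+1}/\ell_i\le\Lambda\eps .
\end{equation}
Choose $\rho=1/\Lambda\le r$ such that $\|D_w\Theta-M\|\le1/2A$ whenever $|z-z^0|\le\rho$ and $|w|\le\rho$. Then restrict $z$ to a smaller ball, of radius $1/\Lambda$, on which $|\Theta(z,0)|\le\rho/4A$. By the contraction principle, the equation
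\[
M^+\big(\Theta(z,w)-\Theta(z^0,0)\big)=0
\]
has a unique solution $w(z)$ with $|w(z)|\le\rho$. This solution is tame and vanishes at $z^0$. Set $h^i(z)=Y(z,w(z))$.

Let $z$ be a good point of this ball, with witness $s$. By (S1),
\[
|L(s-h^{i-1}(z))|\le A\ell_i|\Theta(z,0)|+\Lambda\ell_{d+1}\le\ell_i\rho .
\]
So there is $w^*$ with $|w^*|\le\rho$ for which $Y(z,w^*)$ and $s$ agree in their first $i$ coordinates. By (S1) again, $|\Theta(z,w^*)|\le\Lambda\ell_{i+1}/\ell_i$. Together with \eqref{eq:center} this gives
\[
|w^*-w(z)|\le2\big|M^+\big(\Theta(z,w^*)-\Theta(z^0,0)\big)\big|\le\Lambda\ell_{i+1}/\ell_i .
\]
Hence $|\Theta(z,w(z))|\le\Lambda\ell_{i+1}/\ell_i$. In other words, the tame function $g-f\circ h^i$ is at most $\Lambda\ell_{i+1}$ at all good points. By \eqref{eq:floor}, \eqref{eq:dense} and Lemma~\ref{lem:small}, the quotient $(g-f\circ h^i)/\ell_{i+1}$ is tame on a ball of radius $1/\Lambda$ about $z^0$. This completes the induction.

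\paragraph{Gluing:}
The radius $\rho=1/\Lambda$ obtained for $i=d$ does not depend on $z^0$. Take a maximal $\rho/4$-separated set of good points in $\Omega_{3/2}$, and let $h_a$ be their local lifts. By \eqref{eq:dense}, the balls of radius $\rho/2$ about these points cover $\Omega_1$. The balls of radius $\rho$ have bounded overlap. They therefore carry a tame partition of unity $(\chi_a)$ on $\Omega_1$, and $h=\sum_a\chi_ah_a$ is tame with values in $U$.

On overlaps, (S1) gives $|L(h_a-h_b)|\le\Lambda\ell_{d+1}$. The same bound holds for $L(h-h_a)$. Hence $|g-f\circ h|\le\Lambda\ell_{d+1}$ on $\Omega_1$, and Lemma~\ref{lem:small} finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:tri}}\label{sec:tri}

The first lemma is the only place in the proof of part (a) where the diagonal form of the posterior is used.

\begin{lemma}[Price of the columns]\label{lem:col}
There is a fixed power $\Lambda_1$ with the following property. Let $z^0\in\Omega_1$, and let $S$ be a set of indices with $|\partial_jg(z^0)|\ge\Lambda_1\ell_{d+1}$ for all $j\in S$. Then
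\[
\prod_{j\in S}\frac{|\partial_jg(z^0)|}{\sigma}\le\Lambda\,\gamma_S(z^0)\prod_{i\le d}\frac{\ell_i}{\sigma}.
\]
\end{lemma}
\begin{proof}
Let $\Ball$ be the ball of radius $r$ about $z^0$, and let $b_j=\sup_\Ball|\partial_jg|$ for $j\in S$. Apply Lemma~\ref{lem:remez} to $\partial_jg$ with $\kappa=k-1$. By \eqref{eq:floor}, the remainder is $o(b_j)$. We obtain two facts. First, $\|D\partial_jg\|\le Cb_j/r$ on the doubled ball. Second, $|\partial_jg|\ge b_j/C$ on all but a fraction $1/4m$ of $\Ball$.

Write $z_j=\mu_j+\tau_j\xi_j$ and put $t_j=r^2\min(\tau_j,1)$. Adding $t_je_j$ to $z$ shifts the posterior by at most one standard deviation. Outside a set of probability $\eps$, this multiplies the density by at most $\exp(1+\sqrt{2\log(1/\eps)})\le\Lambda$. So Lemma~\ref{lem:stat}(ii) holds for the shifted points too. Therefore, with probability at least $1-\Lambda\eps$,
\[
|g(z+t_je_j)-g(z)|\le\Lambda\sigma\ \text{ for all }j,\qquad |\xi|\le\log(1/\eps),\qquad \Ex\le1 .
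\]
By \eqref{eq:dense}, some $z\in\Ball$ has a witness $(s,x)$ for this event and satisfies $|\partial_jg(z)|\ge b_j/C$ for all $j\in S$. Since $t_j\le r^2$, Taylor's theorem gives $|g(z+t_je_j)-g(z)|\ge t_jb_j/2C$. Hence $\min(\tau_j,1)\le\Lambda\sigma/b_j$.

For $\Lambda_1$ large enough, this forces $\tau_j\le\Lambda\sigma/b_j\le r^2$. It follows that $|\mu_j-z^0_j|\le2r$. The $j$-th KL term in \eqref{eq:loss} is then at least $\frac12(z_j^0)^2+\log(b_j/\sigma)-\log\Lambda$. All other terms of $\Loss(x)$ are nonnegative. On the other hand, $\Ex\le1$ implies $\Loss(x)\le\log(C\prod_i\ell_i/\sigma^d)$. Comparing the two bounds proves the lemma.
\end{proof}

For a set $I$ of $d$ latent indices, let $D_I$ denote the Jacobian in these variables. Put
\[
\Delta_I=\det D_Ih,\qquad a_I=\Delta_I/\gamma_I .
\]
Differentiating the approximation in Proposition~\ref{prop:lift} gives, with $F$ evaluated at $h(z)$,
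\begin{equation}\label{eq:chain}
Dg=FL\,Dh+O(\Lambda\ell_{d+1}),\qquad F^+Dg=L\big(Dh+O(\Lambda\eps)\big).
\end{equation}
For $W\subset\Omega_1$, let $h(W)^+$ be the $\Lambda\eps$-neighborhood of $h(W)$. Since $s$ is uniform, \eqref{eq:sh} and Lemma~\ref{lem:stat}(i) give
\begin{equation}\label{eq:mass}
\gamma(W)\le2\vol\big(h(W)^+\big)+\Lambda\eps .
\end{equation}

\paragraph{Step 1: each $a_I$ is $\Lambda$-Lipschitz on $\Omega_1$.}
Suppose that all columns of $D_Ig(z)$ have norm at least $\Lambda_1\ell_{d+1}$. Then \eqref{eq:chain}, Hadamard's inequality and Lemma~\ref{lem:col} give $|\Delta_I|\le\Lambda\gamma_I+\Lambda\eps$. Otherwise one column of $D_Ih$ is $O(\Lambda\eps)$, and so $|\Delta_I|\le\Lambda\eps$. In both cases $|\Delta_I|\le\Lambda\gamma_I$, by \eqref{eq:N}. Lemma~\ref{lem:small} gives $\|D\Delta_I\|\le\Lambda\gamma_I$, and the claim follows.

\paragraph{Step 2: some $a_I$ is not small near the origin.}
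We show by induction on $i\le d$ that some $i\times i$ minor of $D(h_1,\dots,h_i)$ has modulus at least $1/\Lambda$ at a point with $|z|\le ir$. The case $i=0$ is trivial.

Let $I$ be the column set found for $i-1$. Near the corresponding point, $y=(h_1,\dots,h_{i-1},z_{I^c})$ is a coordinate system. It maps a neighborhood $W$ of diameter at most $r$ onto a cube of side $1/\Lambda$, and it is $\Lambda$-bi-Lipschitz. In particular $\gamma(W)\ge1/\Lambda$.

In these coordinates, the derivative of $h_i$ in a direction $p\notin I$ is, up to sign, the minor with columns $I\cup\{p\}$ divided by the minor with columns $I$. Let $t$ be the largest modulus of the former minors on $W$. Then $h_i$ is within $\Lambda t$ of a $\Lambda$-Lipschitz function of $h_1,\dots,h_{i-1}$ on $W$. Thus $\vol(h(W)^+)\le\Lambda(t+\eps)$, and \eqref{eq:mass} gives $t\ge1/\Lambda$.

Taking $i=d$, we fix a set $I$, a power $\Lambda_0$, and a point of the unit ball at which $|a_I|\ge4/\Lambda_0$.

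\paragraph{Step 3: where $a_I$ is not small, the other latents are idle.}
Let $z\in\Omega_1$ satisfy $|a_I(z)|\ge1/2\Lambda_0$. Write $M=F^+D_Ig=L\tilde H$. By \eqref{eq:chain} and \eqref{eq:N}, $\|\tilde H\|\le\Lambda$ and $|\det\tilde H|\ge\gamma_I/\Lambda$. Hence the singular values $\varsigma_1\ge\dots\ge\varsigma_d$ of $M$ satisfy
\begin{equation}\label{eq:sv}
\ell_i\gamma_I/\Lambda\le\varsigma_i\le\Lambda\ell_i,\qquad |\det M|\ge\frac{\gamma_I}{\Lambda}\prod_{i\le d}\ell_i .
\end{equation}
In particular, all columns of $D_Ig$ have norm at least $\Lambda_1\ell_{d+1}$, by \eqref{eq:N}. The product of their norms is at least $\gamma_I\prod_i\ell_i/\Lambda$.

Let $p\notin I$. Either $|\partial_pg|<\Lambda_1\ell_{d+1}$, or Lemma~\ref{lem:col} applies to $I\cup\{p\}$ and gives $|\partial_pg|\le\Lambda\sigma$. In both cases
\begin{equation}\label{eq:idle}
|\partial_pg|\le\Lambda\ell_{d+1},\qquad |\partial_ph|\le\Lambda\eps .
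\end{equation}
If $|a_I(z)|\ge1/\Lambda_0$, then by Step 1 these bounds hold on a ball of radius $1/\Lambda$ containing $z$. Lemma~\ref{lem:small} gives $\|D\partial_ph(z)\|\le\Lambda\eps$. Hence $|\partial_pa_I(z)|\le\Lambda\eps/\gamma_I\le r/\Lambda_0$, by \eqref{eq:N}.

Call a set $\{z\in\Omega_1: z_I=\text{const}\}$ a \emph{fiber}. Fibers are convex and have diameter $o(1/r)$. So if $|a_I|\ge2/\Lambda_0$ at one point of a fiber, then along the whole fiber $a_I$ varies by $o(1/\Lambda_0)$ and $h$ varies by at most $\Lambda\eps$.

\paragraph{Step 4: $a_I$ is nowhere small.}
Let $\Sigma=\{z\in\Omega_0:z_{I^c}=0\}$, which we identify with a ball in $\R^I$. By Steps 2 and 3, $|a_I|\ge3/\Lambda_0$ somewhere on $\Sigma$.

Let $z\in\Sigma$ be any point with this property. Choose a ball $\Ball\subset\R^I$ of radius $1/\Lambda$ about $z$, such that $2/\Lambda_0\le|a_I|\le2|a_I(z)|$ on the doubled ball $2\Ball$. Let $W$ be the union of the fibers over $\Ball$. Each of these fibers is a centered ball in $\R^{m-d}$ of radius at least $\sqrt R$, so it has Gaussian measure at least $1/2$. Thus $\gamma(W)\ge\frac14\gamma_I(z)\vol\Ball$.

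By Step 3, $h(W)^+$ lies within $\Lambda\eps$ of $h(\Ball)$. The smallest singular value of $D_Ih$ on $2\Ball$ is at least $\gamma_I/\Lambda$. The covering property and \eqref{eq:N} therefore give $h(W)^+\subset h(2\Ball)$. Now \eqref{eq:mass} implies
\[
\tfrac14\gamma_I(z)\vol\Ball\le2\int_{2\Ball}|\Delta_I|+\Lambda\eps\le2^{d+3}|a_I(z)|\,\gamma_I(z)\vol\Ball+\Lambda\eps .
\]
By \eqref{eq:N}, it follows that $|a_I(z)|\ge2^{-d-6}$.

So $|a_I|$ takes no value in $[3/\Lambda_0,\,2^{-d-6})$ on the connected set $\Sigma$. It is therefore at least $2^{-d-6}$ on $\Sigma$. By Step 3 it is at least $2^{-d-7}$ on $\Omega_0$. In particular, \eqref{eq:sv} and \eqref{eq:idle} hold on all of $\Omega_0$.

\paragraph{Step 5: sorting the columns.}
Let $b_j$, $j\in I$, be the column norms of $M$. By Lemma~\ref{lem:col} and \eqref{eq:sv}, $\prod_jb_j\le\Lambda|\det M|$. So $M\diag(b)^{-1}$ has unit columns and determinant of modulus at least $1/\Lambda$. Its inverse then has norm at most $\Lambda$. Consequently the $i$-th largest $b_j$ is within a factor $\Lambda$ of $\varsigma_i$, and it lies in $[\ell_i\gamma_I/\Lambda,\ \Lambda\ell_i]$.

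These intervals are disjoint, by (S2) and \eqref{eq:N}. The continuous functions $b_j$ thus never meet on $\Omega_0$, and their order is constant. Relabel the latents so that $I=\{1,\dots,d\}$ and $b_1>\dots>b_d$. Then $b_j\le\Lambda\ell_j$.

Together with \eqref{eq:chain} and \eqref{eq:idle}, this gives the bounds on $|\partial_jg|$ and $|\partial_jh_i|$ in (i) and (ii). Lemma~\ref{lem:small} gives the bounds on their derivatives. By (ii) and \eqref{eq:N},
\[
\Big|\prod_{i\le d}\partial_ih_i\Big|\ge|\Delta_I|-\Lambda\eps\ge\gamma_I/\Lambda .
\]
So each $\partial_ih_i$ has constant sign on $\Omega_0$. Reflecting latents where necessary gives (iii). \qed

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{sec:bc}

We bound the excess of a typical sample from below by a sum of nonnegative terms.

\paragraph{Locating the posterior:}
Let $\Omega'=\{\gamma\ge\eps^{1/4}\}$, and let $\Omega''\subset\Omega_0$ be its $1$-neighborhood. Then $\gamma\ge\eps^{1/4}/\Lambda$ on $\Omega''$, and $Q(z\notin\Omega')\le\Lambda\eps^{1/4}$. By \eqref{eq:sh}, \eqref{eq:sample} and Lemma~\ref{lem:stat}(i),
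\[
\int_{\Omega_0}\big(h_i(z)-\Phi(z_i)\big)^2d\gamma\le\Lambda\eps .
\]
So $|h_i-\Phi(z_i)|\le\Lambda\eps^{3/8}$ on half of each ball of radius $1/\Lambda$ in $\Omega''$. Lemma~\ref{lem:small} gives
\begin{equation}\label{eq:C1}
D_{\le d}h=\diag\big(\varphi(z_1),\dots,\varphi(z_d)\big)+O(\Lambda\eps^{3/8})\quad\text{on }\Omega''.
\end{equation}

By Markov's inequality, \eqref{eq:sh} and Lemma~\ref{lem:stat}(iii), a sample $(s,x)$ has the following two properties with probability at least $1-\Lambda\eps^{1/8}$. Its excess satisfies $\Ex\le\eps^{1/8}$. Its posterior gives mass at least $1-\eps^{1/8}$ to the set $W=\{z\in\Omega':|h(z)-s|\le\Lambda\eps\}$. Fix such a sample.

Integrate \eqref{eq:C1} and \eqref{eq:idle} along the segment between two points of $W$. This shows that their first $d$ coordinates differ by at most $\Lambda\eps^{3/4}$. So for $j\le d$, the law $\mathcal N(\mu_j,\tau_j^2)$ gives mass above $1/2$ to an interval of this length. The interval must contain $\mu_j$, and $\tau_j\le\Lambda\eps^{3/4}$.

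Put $z^*=(\mu_{\le d},0)$. This point lies within $\Lambda\eps^{3/4}$ of $\Omega'$, and $h(z^*)=s+O(\Lambda\eps^{3/4})$. For $j\le d$ let $c_j^*=\partial_jg(z^*)$ and $v_j=\tau_j|c_j^*|/\sigma$. By \eqref{eq:chain} and \eqref{eq:C1},
\begin{equation}\label{eq:long}
|c_j^*|\ge\ell_j\eps^{1/4}/\Lambda .
\end{equation}

\paragraph{Bounding the excess:}
With posterior probability at least $1-\eps^{1/8}$, the vector $z_{>d}$ lies in the projection of $W$. Fix such a $z_{>d}$. For $\xi\in\R^d$ with $|\xi|\le\log(1/\eps)$, let $z(\xi)$ have first coordinates $\mu_j+\tau_j\xi_j$ and last coordinates $z_{>d}$. By Proposition~\ref{prop:tri}(i) and \eqref{eq:long}, $\partial_jg(z(\xi))=c_j^*+O(\Lambda\eps^{1/2}|c_j^*|)$. Hence
\[
g(z(\xi))-g(z(-\xi))=2\sum_{j\le d}\xi_j\tau_jc_j^*+O\big(\Lambda\eps^{1/2}\sigma\max_jv_j\big).
\]
Now use $|x-y|^2+|x-y'|^2\ge\frac12|y-y'|^2$ and average over $\xi$. The reconstruction term is at least $\frac12\alpha^2\sum_jv_j^2$, where $\alpha=1-\Lambda\eps^{1/8}$.

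Let $\mathcal V$ be the volume spanned by $c_1^*,\dots,c_d^*$. Projection onto the range of $F$ does not increase it. By \eqref{eq:chain} and \eqref{eq:C1},
\[
\mathcal V\ge\det(F^\top F)^{1/2}\,\big|\det F^+D_{\le d}g(z^*)\big|\ge(1-\Lambda\eps^{1/8})\,J_f(s)\,\gamma_{\le d}(\mu).
\]
Insert both bounds and $\tau_j=\sigma v_j/|c_j^*|$ into \eqref{eq:excess}. The result is
\[
\sum_{j\le d}\zeta(\alpha v_j)+\sum_{p>d}\big(\tfrac12\mu_p^2+\zeta(\tau_p)\big)+\log\frac{\prod_j|c_j^*|}{\mathcal V}\ \le\ \Ex+\Lambda\eps^{1/8}\ \le\ \Lambda\eps^{1/8}.
\]
All terms on the left are nonnegative, the last one by Hadamard's inequality. So $|v_j-1|$, $|\mu_p|$ and $|\tau_p-1|$ are at most $\Lambda\eps^{1/16}$. In particular $\mu\in\Omega''$. Proposition~\ref{prop:tri}(i) now gives $|c_j-c_j^*|+|c_p|\le\Lambda\ell_{d+1}$. With \eqref{eq:long}, this proves (b).

\paragraph{The directions:}
The ratio $\mathcal V/\prod_j|c_j^*|$ is the product of the sines of the angles between each column and the span of the earlier ones. So the unit vectors $c_j^*/|c_j^*|$ have pairwise inner products $O(\Lambda\eps^{1/16})$. By \eqref{eq:chain} and \eqref{eq:long}, the $j$-th of them lies within $\Lambda\eps^{3/4}$ of the span of $F_1(s),\dots,F_j(s)$. Induction on $j$ shows that it equals $\pm V_j/|V_j|+O(\Lambda\eps^{1/16})$.

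The $j$-th singular value of $Df=FL$ is at least $\ell_j/A$. So the $j$-th left singular vector lies within $C\eps$ of the same span. These vectors are orthonormal, and the same induction shows that the $j$-th equals $\pm V_j/|V_j|+O(\eps)$. This proves (c). \qed

\subsection{Other proofs}\label{sec:other}

\begin{proof}[Proof of Corollary~\ref{cor:dependent}]
Let $u(s)$ be the vector of conditional distribution functions. It is uniform on the cube. Extend the density smoothly to a neighborhood of the cube. Then $u$ extends to a smooth triangular diffeomorphism between neighborhoods of the cube. If $M$ is lower triangular, no entry of $LML^{-1}$ is larger in modulus than the corresponding entry of $M$. So $u$ and $u^{-1}$ are Lipschitz for the norm $|L\,\cdot\,|$, with constants independent of the scales. Together with \eqref{eq:gen}, this shows that $f\circ u^{-1}$ satisfies (S1) with a larger $A$. Since $k_0$ does not depend on $A$, Theorem~\ref{thm:main} applies to the factors $u(s)$.
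\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variants}]
Data processing and $P_z\le\gamma$ give $\KL(Q_z\|\gamma)\le\KL(Q\|P)$. By \eqref{eq:gap}, the model of Lemma~\ref{lem:good} therefore has $\Loss+\lambda\mathcal R\le\Loss_0+\Lambda\eps$. Since $\mathcal R\ge0$, every $\eps$-minimizer satisfies \eqref{eq:near}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Take an admissible model with $\Loss\le\Loss^*+\eps/2$, labeled as in the theorem. Replace $(g,\mu)$ by $(g(\cdot-te_1),\,\mu+te_1)$, where $|t|=\sqrt\eps$ and $t\,\E\mu_1\le0$. The new model is admissible, and the loss changes by $t\,\E\mu_1+t^2/2\le\eps/2$. By the theorem, $|\mu_1|\le1$ with probability at least $1/2$. So the two versions of $\Phi(\mu_1)$ differ in $L^2$ by at least a constant times $\sqrt\eps$. One of them has mean squared error at least $c\,\eps$. By parts (a) and (b) of the theorem, every other signed latent has error of order $1$ for $s_1$.

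(b) Let $x=f(s)=(s_1,\ell_2s_2)$ with $\ell_2=\eps^{6k}$ and $\sigma=\eps^2\ell_2$. Here Lemma~\ref{lem:laplace} holds with $Z=1$, so $\Loss^*\ge\Loss_0$. Take the model of Lemma~\ref{lem:good} with $\psi=\mathrm{id}$ and $\theta=\eps^{3/2}$. Now $\tau_j\le C\eps^2/t_j$. Since $f$ is linear, the computation there involves only logarithmic factors in place of $\Lambda$. It gives $\Loss\le\Loss_0+C\eps^{3/2}$.

Let $\chi\colon\R\to[-1,1]$ be smooth and equal to $\sgn$ outside $[-1,1]$. Replace $\mu_2$ by $\sgn(\mu_1)\mu_2$, and replace the second component of the decoder by
\[
\ell_2\Big(\tfrac12+\chi(z_1/\eps^6)\big(T(z_2)-\tfrac12\big)\Big).
\]
The new decoder satisfies $\|D^kg\|\le C$, and the KL term is unchanged. Couple the two models by reflecting $z_2$ together with $\mu_2$. The reconstruction then changes only if $\chi(z_1/\eps^6)\ne\sgn\mu_1$. Since $\tau_1\le\eps^{6k}$, this has probability $O(\eps^6)$, and it costs at most $C\ell_2^2/\sigma^2=C\eps^{-4}$. Hence $\Loss\le\Loss^*+\eps$.

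In the new model, $\Phi(\mu_1)$ is close to $s_1$. But $\Phi(\mu_2)$ is close to $s_2$ when $s_1>1/2$ and close to $1-s_2$ when $s_1<1/2$. So part (a) fails for every signed permutation.
\end{proof}

\end{document}
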